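# Non-convex ℓ_r − ℓ_1 Minimization on Sparse Random Supports: A Transfer Principle and the Sharp Constant 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

If $\ell_1$ minimization recovers all $s$-sparse signals from $y=Ax$, then so does $\ell_r$ minimization for $0<r<1$. This classical implication is false for an individual support. We study it for random supports, in which each index is chosen independently with probability $q$, and for weighted $\ell_r-\ell_1$ minimization with any weight $\alpha\in[0,1]$. The matrix $A$ is arbitrary, with unit columns. Suppose that, with probability $1-\eta$, the robust $\ell_1$ null space property holds on the random support with constant $\rho$. We prove that if

$$\rho<\tfrac13,\qquad q\le q_0(r,\rho),$$

then, with probability at least $1-2\eta$, global minimization of the non-convex model stably recovers every signal on that support, under $\ell_2$-bounded or Dantzig selector noise. For every $\rho\in(1/3,1)$ and every $r\in(0,1)$ the statement is false. We also show that if any decoder is $\ell_1$-stable with constant $K$ on most supports of small density $q$, then the non-convex model is stable on most supports of density $q^{\omega}$. The exponent depends only on $K$ and $r$, and it tends to $1$ as $r\to0$. Basis pursuit has no such property.

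*Mathematics subject classification:* 94A12, 90C26, 60C05.

*Key words:* Compressed sensing, Non-convex minimization, Random support, Null space property, Mutual coherence.

## 1. Introduction

Compressed sensing seeks a sparse or nearly sparse vector $x\in\mathbb R^N$ from measurements

$$y=Ax+z,\qquad \|z\|_*\le\epsilon. \tag{1.1}$$

Throughout, the columns of $A\in\mathbb R^{m\times N}$ have unit Euclidean norm. The symbol $\|z\|_*$ stands either for $\|z\|_2$ or for the Dantzig selector quantity $\|A^\top z\|_\infty$, and all results hold for both choices. Zhou and Yu [17] proposed the model

$$\min_{\tilde x\in\mathbb R^N}\ P_\alpha(\tilde x):=\|\tilde x\|_r^r-\alpha\|\tilde x\|_1^r\quad\text{s.t.}\quad\|y-A\tilde x\|_*\le\epsilon . \tag{1.2}$$

We take $0<r<1$ and $0\le\alpha\le1$. The case $\alpha=0$ is $\ell_r$ minimization [3]. Replacing $P_\alpha$ by the $\ell_1$ norm gives basis pursuit.

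Restricted isometry conditions for (1.2) appear in [16, 17]. Since these are hard to check, Huang, Zhang, Liu, Wang, Jia and Wang [9] gave a condition on the mutual coherence $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$. It requires, in particular,

$$\mu<\frac1{s-1+2^{1/r-1}s^{1/r}},\qquad \alpha^{1/r}N^{1/2}<1. \tag{1.3}$$

Their experiments lie far outside this range. For their $128\times256$ matrices, the Welch bound [15] confines even the classical condition $\mu<1/(2s-1)$ to $s\le8$, while their test signals have $s=25$. Such experiments measure performance on typical supports of one fixed matrix. They raise the question addressed here: **on typical supports of an arbitrary matrix, is non-convex minimization at least as good as basis pursuit, and how does it compare with the best possible decoder?**

For worst-case supports the comparison with basis pursuit is known. Gribonval and Nielsen [8] proved that recovery of all $s$-sparse vectors passes from $\ell_1$ to $\ell_r$; see also [4]. Tran and Webster [12] extended this to non-separable concave penalties. These proofs place the support on the largest entries of a null vector, so they need the hypothesis on every support.

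On a single support the implication fails. Let $\ker A$ be spanned by $(1,\dots,1,ML,ML)$, and let $S$ consist of the $L$ entries equal to $1$. The $\ell_1$ null space constant on $S$ is $1/(2M)$, which can be arbitrarily small. Yet $\ell_r$ minimization fails on $S$ once $L>2(ML)^r$. Even for Gaussian matrices, $\ell_r$ can be worse than $\ell_1$ on a fixed support with fixed signs [14]. Thus the random-support theory of $\ell_1$ minimization, from Tropp [13] and Candès and Plan [2] to the recent papers [5, 18], does not by itself say anything about (1.2).

We prove three results for supports whose density $q$ is below a constant independent of $A$, $m$ and $N$.

1. If most supports have the robust $\ell_1$ null space property with constant $\rho<1/3$, then (1.2) is stable on most supports of the same density (Theorem 3.1).
2. The constant $1/3$ is sharp. For $\rho>1/3$, it can be necessary to lower the density to a power $q^\omega$ with $\omega>1$, and some such power always suffices (Theorems 3.1 and 3.3).
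3. If any decoder is $\ell_1$-stable on most supports of density $q$, then (1.2) is stable on most supports of density $q^\omega$, where $\omega\to1$ as $r\to0$. For basis pursuit no exponent works (Theorems 3.2 and 3.3).

The signs and magnitudes of the signal are arbitrary, and no incoherence, tightness or randomness of $A$ is assumed. We are not aware of an earlier comparison of this kind for general matrices.

The main lemma is proved by a counting argument. Its exchange step adapts the fragment method of Alweiss, Lovett, Wu and Zhang [1] and of Park and Pham [11]. Its comparison of two explanations of the same data is suggested by the optimality of minimum-distance decoding in coding theory.

Section 2 collects definitions and lemmas, and Section 3 states the main results. Section 4 constructs the matrices that show sharpness. All proofs are in Section 5, and Section 6 concludes.

## 2. Preliminaries

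Write $[N]=\{1,\dots,N\}$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The random set $S_q\subset[N]$ contains each index independently with probability $q$. Logarithms are natural, and

$$\Psi(h)=\sum_{i=1}^N\log(1+|h_i|).$$

**Definition 2.1 ([7]).** A set $S$ has the *$(\rho,\tau)$-null space property* (NSP) if

$$\|h_S\|_1\le\rho\|h_{S^c}\|_1+\tau\|Ah\|_*\qquad\text{for all }h\in\mathbb R^N. \tag{2.1}$$

Basis pursuit recovers every vector supported in $S$ from exact data if and only if (2.1) holds for some $\rho<1$ and some $\tau$ [7, Chapter 4].

**Definition 2.2.** A *decoder* is any family of maps $\Delta_\epsilon:\mathbb R^m\to\mathbb R^N$, $\epsilon\ge0$. It is *$(K,\tau)$-stable on $S$* if, whenever (1.1) holds,

$$\|\Delta_\epsilon(y)-x\|_1\le K\|x_{S^c}\|_1+\tau\epsilon. \tag{2.2}$$

**Definition 2.3.** A set $S$ is *$(r,C,\tau)$-recoverable* if the following holds for all $\alpha\in[0,1]$ and all $x,y,\epsilon$ satisfying (1.1). Every feasible point $\hat x$ of (1.2) with $P_\alpha(\hat x)\le P_\alpha(x)$ obeys

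$$\|\hat x-x\|_r^r\le C\Big(\|x_{S^c}\|_r^r+\big(1+|S|^{1-r}\tau^r\big)\epsilon^r\Big). \tag{2.3}$$

This applies in particular to every global minimizer of (1.2). The next notion covers the hypotheses of both main theorems.

**Definition 2.4.** A family $\mathcal G$ of subsets of $[N]$ is *$(\kappa,\tau)$-separated* if it is closed under taking subsets and

$$2\|g_S\|_1\le\kappa\|g_{(S\cup S')^c}\|_1+\tau\|Ag\|_*\qquad\text{for all }S,S'\in\mathcal G,\ g\in\mathbb R^N. \tag{2.4}$$

If (2.1) or (2.4) holds on $\ker A$, then it holds on $\mathbb R^N$ with a $\tau$ depending only on $A$ and on $\rho$ or $\kappa$. This follows by projecting onto $\ker A$, since $\|A\cdot\|_*$ is a norm on $(\ker A)^\perp$.

We use four lemmas. Parts (b) and (c) of the first follow the argument of Cohen, Dahmen and DeVore [6].

**Lemma 2.1.**

(a) *For $0<\rho<1$, the sets with the $(\rho,\tau)$-NSP form a $\big(\frac{2\rho}{1-\rho},\frac{2\tau}{1-\rho}\big)$-separated family.*

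(b) *The sets on which a given decoder is $(K,\tau)$-stable form a $(2K,2\tau)$-separated family.*

(c) *If $\mathcal G$ is $(\kappa,\tau)$-separated, then some decoder is $(2+2\kappa,2\tau)$-stable on every member of $\mathcal G$.*

**Lemma 2.2.** *For all $x,h\in\mathbb R^N$, $S\subset[N]$ and $\alpha\in[0,1]$,*

$$P_\alpha(x+h)-P_\alpha(x)\ge\min_{\alpha'\in\{0,\alpha\}}\big[P_{\alpha'}(h_{S^c})-P_{\alpha'}(h_S)\big]-2\|x_{S^c}\|_r^r .$$

The next lemma is the core of the paper.

**Lemma 2.3.** *Let $\kappa>0$ and $\beta,\theta\in(0,1]$. There is $q_0=q_0(\kappa,\beta,\theta)>0$ with the following property. Let $\mathcal G$ be $(\kappa,\tau)$-separated, let $0<q\le q_0$, and put $\eta=\mathbb P(S_q\notin\mathcal G)$ and $p=q^{1/\beta}$. Then, with probability at least $1-2\eta$, the set $S=S_p$ satisfies*

$$\sum_{i\in S}\min(|h_i|,1)\le\sum_{i\notin S}\min(\kappa|h_i|,\beta)+\tau\|Ah\|_*+\theta\,\Psi(h)\qquad\text{for all }h\in\mathbb R^N. \tag{2.5}$$

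**Lemma 2.4.** *Let $0<r<1$, $\kappa>0$ and $0<\beta\le1$. Suppose that $\lambda:=\beta^{1-r}\kappa^r<1$, and put $c_1=(1-r)(1-\lambda)^2/4$. If $S$ satisfies (2.5) with $\theta=rc_1/4$, then $S$ is $(r,8/c_1,\tau)$-recoverable.*

## 3. Main Results

We first compare (1.2) with basis pursuit.

**Theorem 3.1.** *Let $0<r<1$, $0<\rho<1$ and $\omega\ge1$ satisfy*

$$\omega^{1-r}>\Big(\frac{2\rho}{1-\rho}\Big)^r. \tag{3.1}$$

*There are $q_0,C>0$, depending only on $r,\rho,\omega$, such that for every matrix $A$ with unit columns, every $\tau\ge0$ and every $0<q\le q_0$,*

$$\mathbb P\big(S_{q^\omega}\text{ is not }(r,C,\tau)\text{-recoverable}\big)\le2\,\mathbb P\big(S_q\text{ does not have the }(\rho,\tau)\text{-NSP}\big).$$

*In particular, if $\rho<1/3$, one may take $\omega=1$ for every $r\in(0,1)$.*

The second theorem compares (1.2) with all decoders, whatever their computational cost.

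**Theorem 3.2.** *Let $0<r<1$, $K>0$ and $\omega\ge1$ satisfy $\omega^{1-r}>(2K)^r$. There are $q_0,C>0$, depending only on $r,K,\omega$, such that for every matrix $A$ with unit columns, every decoder $\Delta$, every $\tau\ge0$ and every $0<q\le q_0$,*

$$\mathbb P\big(S_{q^\omega}\text{ is not }(r,C,\tau)\text{-recoverable}\big)\le2\,\mathbb P\big(\Delta\text{ is not }(K,\tau)\text{-stable on }S_q\big).$$

The third shows that $1/3$ cannot be increased, and that Theorem 3.2 has no analogue for basis pursuit.

**Theorem 3.3.**

(a) *Let $1/3<\rho<1$ and $0<r<1$. There are $\omega_0>1$, matrices $A^{(n)}$ with unit columns, numbers $\tau_n$ and densities $q_n\to0$ such that each of the following holds with probability tending to $1$:*

- *$S_{q_n}$ has the $(\rho,\tau_n)$-NSP.*
- *For any prescribed densities $p_n\ge q_n^{\omega_0}$, no vector $x$ with entries $\pm1$ on $S_{p_n}$ and $0$ elsewhere minimizes (1.2) with $y=A^{(n)}x$ and $\epsilon=0$, for any $\alpha\in[0,1]$.*

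(b) *There are matrices $B^{(n)}$ with unit columns, numbers $\tau_n$ and decoders $\Delta^{(n)}$ such that, for all fixed $0<q\le1/5$ and $0<p\le1$, each of the following holds with probability tending to $1$:*

- *$\Delta^{(n)}$ is $(26,\tau_n)$-stable on $S_q$.*
- *Basis pursuit fails to recover some vector supported in $S_p$ from exact data.*

**Remark 3.1.** The failure probabilities on the right-hand sides of Theorems 3.1 and 3.2 are nondecreasing in $q$. A hypothesis at a density above $q_0$ may therefore be used at $q_0$. Hence, if a sequence of matrices admits decoders that are stable with a fixed $K$ on most supports of some fixed density, then (1.2) is stable on most supports of some fixed density, for each $r<1$. By Theorem 3.3(b), this is an advantage of non-convex minimization over basis pursuit.

**Remark 3.2.** The usual sizes of $\tau$ are $O(\sqrt s)$ for $\ell_2$ noise and $O(s)$ for Dantzig selector noise, where $s=|S|$. The noise term in the resulting bound on $\|\hat x-x\|_r$ is then $O(s^{1/r-1/2}\epsilon)$ or $O(s^{1/r}\epsilon)$. These are the orders familiar from restricted isometry theory.

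As an application, we return to the coherence setting of [9].

**Corollary 3.1.** *For $0<r<1$ there are $c_r,C_r>0$ such that the following holds. Let $N\ge3$, $\log N\le s\le c_rN$ and*

$$\mu\le\frac1{60\sqrt{s\log N}}. \tag{3.2}$$

*Then, with probability at least $1-7/N$, the set $S=S_{s/N}$ has this property: for all $\alpha\in[0,1]$ and all $x,y,\epsilon$ satisfying (1.1), every minimizer of (1.2) obeys*

$$\|\hat x-x\|_r^r\le C_r\big(\|x_{S^c}\|_r^r+s\epsilon^r\big).$$

**Remark 3.3.** When $\mu$ is of order $m^{-1/2}$, condition (1.3) covers all supports of size at most of order $m^{r/2}$, and only for small $\alpha$. Condition (3.2) covers most supports of size of order $m/\log N$, for all $\alpha\in[0,1]$.

**Remark 3.4.** The value of $q_0$ given by the proof is very small and tends to $0$ with $r$. The theorems therefore give no useful numerical bound at the matrix sizes tested in [9]. They also do not assert that a particular algorithm finds a point with $P_\alpha(\hat x)\le P_\alpha(x)$.

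## 4. Measurement Matrix Constructions

### 4.1. Matrices on which only basis pursuit succeeds

Fix $1/3<\rho<1$ and $0<r<1$. Put $t=(1-\rho)/(2\rho)\in(0,1)$, and choose an integer $L$ with

$$L^{1-r}(1-t^r)>6. \tag{4.1}$$

Take orthonormal vectors $e_c$, $f_{c,i}$ and $f_I$, where $c\in[n]$, $i\in[n^L]$, and $I$ runs over the $L$-element subsets of $[n]$. The columns of $A^{(n)}$ are the unit vectors

$$a'_{c,i}=\frac t2e_c+\sqrt{1-\frac{t^2}4}\,f_{c,i},\qquad a_{c,i}=e_c-t\,a'_{c,i},\qquad d_I^{\pm}=\pm\frac1{2L}\sum_{c\in I}e_c+\sqrt{1-\frac1{4L}}\,f_I .$$

The columns $a_{c,i},a'_{c,i}$ with a given $c$ form a *cluster*.

Comparing components along the vectors $f$ shows that a null vector has coefficients $(u_{c,i},tu_{c,i})$ on $(a_{c,i},a'_{c,i})$ and $(v_I,-v_I)$ on $(d_I^+,d_I^-)$. Such a vector is null exactly when

$$\sum_iu_{c,i}+\frac1L\sum_{I\ni c}v_I=0\qquad\text{for all }c\in[n]. \tag{4.2}$$

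### 4.2. Matrices on which basis pursuit fails

Let $e_1,\dots,e_8$ be orthonormal. Let $f_1,\dots,f_n$ be the unit vertices of a centered regular simplex in an orthogonal copy of $\mathbb R^{n-1}$. Form a block with the unit columns

$$e_1,\dots,e_8,\qquad d_l=\frac14\sum_{i=1}^8e_i+\frac1{\sqrt2}f_l\quad(l\in[n]).$$

Its kernel is spanned by

$$(\underbrace{1,\dots,1}_{8},\underbrace{-4/n,\dots,-4/n}_{n}). \tag{4.3}$$

The matrix $B^{(n)}$ is the direct sum of $n$ such blocks.

## 5. Proofs

The lemmas are proved first.

*Proof of Lemma 2.1.* Both families in (a) and (b) are closed under taking subsets.

(a) Let $D=\max(\|g_S\|_1,\|g_{S'}\|_1)$. Applying (2.1) to the set that attains the maximum gives

$$D\le\rho D+\rho\|g_{(S\cup S')^c}\|_1+\tau\|Ag\|_* .$$

This rearranges to the claim.

(b) Put $x=g_S$, $x'=-g_{S^c}$, $y=A(x+x')/2$ and $\epsilon=\|Ag\|_*/2$. Apply (2.2) to $x$ on $S$ and to $x'$ on $S'$. Since $g=x-x'$, the triangle inequality gives

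$$\|g\|_1\le K\|g_{(S\cup S')^c}\|_1+\tau\|Ag\|_*.$$

(c) Let $\Delta_\epsilon(y)$ be a feasible $\hat x$ that minimizes $\min_{S'\in\mathcal G}\|\hat x_{(S')^c}\|_1$. By (2.4), this function has bounded sublevel sets on the feasible set, so a minimizer exists whenever that set is nonempty. Let $S'$ attain the inner minimum, let $S\in\mathcal G$, and put $g=\hat x-x$. Then $\|g_{(S\cup S')^c}\|_1\le2\|x_{S^c}\|_1$ and $\|Ag\|_*\le2\epsilon$. Using (2.4) for both $S$ and $S'$, we get

$$\|g\|_1\le(1+\kappa)\|g_{(S\cup S')^c}\|_1+\tau\|Ag\|_*\le(2+2\kappa)\|x_{S^c}\|_1+2\tau\epsilon.\qquad\square$$

*Proof of Lemma 2.2.* For $t>0$ put

$$F_x(t)=\sum_i\min(|x_i|,t),\qquad \phi_t(a)=a-\alpha\min(a,t).$$

On $[0,\infty)$ the function $\phi_t$ is nondecreasing, convex and $1$-Lipschitz, and $\phi_t(0)=0$. For $a\ge0$,

$$a^r=r(1-r)\int_0^\infty\min(a,t)\,t^{r-2}dt. \tag{5.1}$$

Also $\min(\|x\|_1,t)=\min(F_x(t),t)$. Hence

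$$P_\alpha(x)=r(1-r)\int_0^\infty\phi_t\big(F_x(t)\big)\,t^{r-2}dt. \tag{5.2}$$

Since $F_{x+x'}\le F_x+F_{x'}$, this gives $|P_\alpha(x)-P_\alpha(x')|\le\|x-x'\|_r^r$. At the cost of $2\|x_{S^c}\|_r^r$, we may therefore assume $x=x_S$.

Put $u=h_S$, $v=h_{S^c}$ and $w=x+u$. We have $F_x\le F_w+F_u$. By (5.2), $P_\alpha(x)$ is at most the penalty of the concatenated vector $(w,u)$. The vectors $w$ and $v$ have disjoint supports and sum to $x+h$. Thus

$$P_\alpha(x+h)-P_\alpha(x)\ge\|v\|_r^r-\|u\|_r^r-\alpha\big[(\|w\|_1+\|v\|_1)^r-(\|w\|_1+\|u\|_1)^r\big].$$

By concavity, the bracket is at most $\max(0,\|v\|_1^r-\|u\|_1^r)$. This proves the lemma. $\square$

*Proof of Lemma 2.3.* The idea is as follows. A violating vector has some number $j$ of large entries off the random set. Adding their positions to the random set changes probabilities by a factor of about $q^{-j}$. Their rounded values then predict more than $\beta j$ points of the support, and the chance of such a prediction is much smaller than $p^{\beta j}=q^j$.

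Write $\nu(h)=\tau\|Ah\|_*$ and $\varphi(a)=\min(\kappa|a|,\beta)$. Assume $q\le1/2$, and set

$$M=\max\Big\{2,\frac1{\log(1+\beta/\kappa)}\Big\},\qquad\gamma=\frac\theta{12M},\qquad\sigma=\frac{2\gamma}\kappa .$$

For every $h$,

$$\sum_i\min(|h_i|,1)\le M\Psi(h),\qquad\#\{i:\kappa|h_i|\ge\beta\}\le M\Psi(h). \tag{5.3}$$

**Step 1: splitting the random set.** Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Define

$$\mathbf J=\{i:U_i\le(1-\gamma)p\},\quad\mathbf S=\{i:U_i\le p\},\quad\mathbf X=\{i:U_i\le q\},\quad\mathbf Y=\mathbf X\setminus\mathbf J .$$

Then $\mathbf J\subset\mathbf S\subset\mathbf X$. Put $a=(1-\gamma)p$ and $b=q-a\in[\gamma q,q]$. The pair $(\mathbf J,\mathbf Y)$ equals a given pair of disjoint sets $(J,Y)$ with probability

$$\mathrm{pr}(J,Y)=a^{|J|}b^{|Y|}(1-q)^{N-|J|-|Y|}.$$

For disjoint $J,Y$ define

$$\Phi_{J,Y}(h)=\sum_{i\in J}\min(|h_i|,1)-\sum_{i\notin J\cup Y}\varphi(h_i)-\nu(h)-\frac\theta2\Psi(h).$$

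This function is continuous and tends to $-\infty$ at infinity, so it attains its maximum. Let $\mathcal E$ be the set of disjoint pairs $(J,Y)$ with $J\cup Y\in\mathcal G$ and $\max\Phi_{J,Y}>0$.

Condition on $(\mathbf S,\mathbf X)$. Suppose that $\mathbf X\in\mathcal G$ and that some $h$ violates (2.5) for $\mathbf S$, and fix this $h$. Each element of $\mathbf S$ lies outside $\mathbf J$ with conditional probability $\gamma$. By (5.3) and Markov's inequality, with conditional probability at least $1/2$,

$$\sum_{i\in\mathbf S\setminus\mathbf J}\min(|h_i|,1)\le2\gamma M\Psi(h)\le\frac\theta2\Psi(h).$$

In that event $\Phi_{\mathbf J,\mathbf Y}(h)>0$. Consequently

$$\mathbb P\big(\mathbf S\text{ violates (2.5)}\big)\le\eta+2\,\mathrm{pr}(\mathcal E). \tag{5.4}$$

It remains to show that $\mathrm{pr}(\mathcal E)\le\eta/2$.

**Step 2: extremal vectors.** For each $(J,Y)\in\mathcal E$ fix a maximizer $h$ of $\Phi_{J,Y}$, and put

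$$X=J\cup Y,\qquad T=\{i\notin X:\kappa|h_i|\ge\beta\},\qquad E=\kappa\|h_{(X\cup T)^c}\|_1+\nu(h),$$

$$j=|T|,\qquad k=\lceil M\Psi(h)\rceil .$$

The inequality $\Phi_{J,Y}(h)>0$ implies $\|h_X\|_1>E$. If $T$ belonged to $\mathcal G$, then (2.4) would give $2\|h_X\|_1\le E$. Hence

$$T\notin\mathcal G. \tag{5.5}$$

In particular $T\ne\emptyset$. By (5.3), $1\le j\le M\Psi(h)\le k\le2M\Psi(h)$. So $\frac\theta2\Psi(h)\ge3\gamma k$, and $\Phi_{J,Y}(h)>0$ yields

$$\sum_{i\in J}\min(|h_i|,1)>\beta j+E+3\gamma k. \tag{5.6}$$

Let $\mathcal E_{k,j}$ be the set of pairs with given values of $k$ and $j$. We fix these values until the final summation. Primes denote the objects attached to a second pair in $\mathcal E_{k,j}$.

**Step 3: the map $(J,Y)\mapsto(J,Y\cup T)$ is at most $2^k$-to-one on $\mathcal E_{k,j}$.** Suppose that $(J,Y)$ and $(J,Y')$ have the same image $(J,Z)$. For every vector $g$,

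$$\Phi_{J,Y}(g)=\Phi_{J,Z}(g)-\sum_{i\in T}\varphi(g_i),\qquad\Phi_{J,Y'}(g)=\Phi_{J,Z}(g)-\sum_{i\in T'}\varphi(g_i).$$

Recall that $\varphi\le\beta$, with equality for $h$ on $T$ and for $h'$ on $T'$. The maximality of $h'$ and then that of $h$ give

$$\Phi_{J,Z}(h')-\beta j\ \ge\ \Phi_{J,Z}(h)-\beta j\ \ge\ \Phi_{J,Z}(h')-\sum_{i\in T}\varphi(h'_i).$$

Therefore $\varphi(h'_i)=\beta$ for all $i\in T$. So $T$ lies in $\{i:\kappa|h'_i|\ge\beta\}$, which has at most $k$ elements by (5.3). Once one preimage is fixed, there are thus at most $2^k$ choices of $T$, and $T$ determines $Y=Z\setminus T$.

**Step 4: rounded values on $T$ predict part of $J$.** Fix a rule for rounding to a nearest point of $\sigma\mathbb Z$. Say that $(J,Y)\in\mathcal E_{k,j}$ *fits* a vector $\xi\in(\sigma\mathbb Z)^N$ if $\xi$ vanishes outside $Y\cup T$ and $\xi_i$ is the rounding of $h_i$ for each $i\in T$. The values of $\xi$ on $Y$ are unrestricted. If the pair fits $\xi$, then

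$$\|(h-\xi)_{X^c}\|_1\le\|h_{(X\cup T)^c}\|_1+\frac{\sigma j}2. \tag{5.7}$$

For each $\xi$ that some pair fits, choose such a pair $(J',Y')$ with the least value of $E'$, and define

$$w_i(\xi)=\min(|h'_i|,1).$$

For all other $\xi$ put $w(\xi)=0$. The weights depend only on $\xi$. They lie in $[0,1]$, and their sum is at most $k$ by (5.3).

Let $(J,Y)$ be any pair that fits $\xi$, and put $g=h-h'=(h-\xi)-(h'-\xi)$. Apply (2.4) to $X$ and $X'$, and use (5.7) for both pairs. This gives

$$2\|g_X\|_1\le E+E'+\kappa\sigma j\le2E+2\gamma k.$$

The function $a\mapsto\min(|a|,1)$ is $1$-Lipschitz and $J\subset X$. So (5.6) implies

$$\sum_{i\in J}w_i(\xi)>\beta j+2\gamma k\qquad\text{whenever }(J,Y)\text{ fits }\xi. \tag{5.8}$$

**Step 5: counting.** Give $\sigma\mathbb Z$ the probability law with mass $c_0(1+|l|)^{-2}$ at $\sigma l$. Here $c_0>1/3$. For $Z\subset[N]$, let $\xi^Z$ have independent entries with this law on $Z$, and zeros elsewhere. For disjoint $J,Z$ put

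$$Q(J,Z)=\mathbf 1_{\{Z\notin\mathcal G\}}\ \mathbb P\Big(\sum_{i\in J}w_i(\xi^Z)>\beta j+2\gamma k\Big).$$

Let $(J,Y)\in\mathcal E_{k,j}$ and $Z=Y\cup T$. By (5.5), $Z\notin\mathcal G$. If $\sigma l$ is the rounding of $h_i$, then $1+|l|\le(2+1/\sigma)(1+|h_i|)$. Since $j\le k$ and $2\Psi(h)\le k$, the pair fits $\xi^Z$ with probability at least

$$\big[3(2+1/\sigma)^2\big]^{-j}e^{-2\Psi(h)}\ge C_1^{-k},\qquad C_1:=3e(2+1/\sigma)^2 .$$

By (5.8), $Q(J,Z)\ge C_1^{-k}$. Also $\mathrm{pr}(J,Y)\le(\gamma q)^{-j}\,\mathrm{pr}(J,Z)$. Together with Step 3, these bounds give

$$\mathrm{pr}(\mathcal E_{k,j})\le(2C_1)^k(\gamma q)^{-j}\ \mathbb E\,Q(\mathbf J,\mathbf Y). \tag{5.9}$$

To bound the expectation, condition on $\mathbf Y$ and $\xi^{\mathbf Y}$. The weights $w_i$ are then fixed. Each index outside $\mathbf Y$ belongs to $\mathbf J$ independently, with probability $a/(1-b)\le2p$. By convexity, $p^{-w}-1\le w/p$ for $w\in[0,1]$. Hence the conditional expectation of $p^{-\sum_{i\in\mathbf J}w_i}$ is at most

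$$\prod_i(1+2w_i)\le e^{2k}.$$

Moreover $\mathbb P(\mathbf Y\notin\mathcal G)\le\eta$, because $\mathbf Y\subset\mathbf X$. Markov's inequality, with $p^\beta=q$ and $p\le q$, now gives

$$\mathbb E\,Q(\mathbf J,\mathbf Y)\le\eta\,e^{2k}p^{\beta j+2\gamma k}\le\eta\,e^{2k}q^{\,j+2\gamma k}.$$

The factors $q^{-j}$ and $q^j$ cancel in (5.9), and we obtain

$$\mathrm{pr}(\mathcal E_{k,j})\le\eta\,\big(2e^2C_1\gamma^{-1}q^{2\gamma}\big)^k .$$

Choose $q_0\le1/2$ so that $2e^2C_1\gamma^{-1}q_0^{2\gamma}\le1/4$. Summing over $1\le j\le k$ gives

$$\mathrm{pr}(\mathcal E)\le\eta\sum_{k\ge1}k4^{-k}\le\frac\eta2 .$$

With (5.4), the lemma follows. $\square$

*Proof of Lemma 2.4.* Let $h=\hat x-x$, so that $\|Ah\|_*\le2\epsilon$. Put

$$u=h_S,\quad v=h_{S^c},\quad H=\|h\|_r^r,\quad R=|S|^{1-r}(2\tau\epsilon)^r+\frac\theta rH.$$

Apply (2.5) to $h/t$ and multiply by $t$. Since also $F_u(t)\le|S|t$,

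$$F_u(t)\le\beta F_{\kappa v/\beta}(t)+\min(2\tau\epsilon,|S|t)+\theta t\,\Psi(h/t). \tag{5.10}$$

We have $\log(1+a)\le\min(a,1)+\max(\log a,0)$ and $\int_0^at^{r-1}\log(a/t)\,dt=a^r/r^2$. With (5.1), these give

$$r(1-r)\int_0^\infty\Psi(h/t)\,t^{r-1}dt\le\frac Hr .$$

By convexity, $\phi_t(\beta a)\le\beta\phi_t(a)$. Apply $\phi_t$ to (5.10), use its monotonicity and Lipschitz bound, and integrate by (5.1) and (5.2). For every $\alpha'\in[0,1]$ we obtain

$$P_{\alpha'}(u)\le\beta P_{\alpha'}(\kappa v/\beta)+R=\lambda P_{\alpha'}(v)+R. \tag{5.11}$$

Since $P_{\alpha'}\ge P_1$ and $P_\alpha(\hat x)\le P_\alpha(x)$, Lemma 2.2 yields

$$(1-\lambda)P_1(v)\le R+2\|x_{S^c}\|_r^r. \tag{5.12}$$

It remains to bound $P_1(v)$ from below. By the weighted arithmetic–geometric mean inequality,

$$\|v\|_1^r\le(\|v\|_\infty^r)^{1-r}(\|v\|_r^r)^r\le(1-r)\|v\|_\infty^r+r\|v\|_r^r .$$

Thus $P_1(v)\ge(1-r)(\|v\|_r^r-\|v\|_\infty^r)$.

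The columns of $A$ are unit vectors and $\|A^\top Ah\|_\infty\le\|Ah\|_*$. Hence $|h_i|\le2\epsilon+\sum_{l\ne i}|h_l|$ for each $i$. Taking $r$-th powers gives $2\|v\|_\infty^r\le H+(2\epsilon)^r$. Finally, (5.11) with $\alpha'=0$ gives

$$\|v\|_r^r-\|u\|_r^r\ge\frac{1-\lambda}2H-2R .$$

Combining these three bounds,

$$P_1(v)\ge\frac{1-r}2\big(\|v\|_r^r-\|u\|_r^r-(2\epsilon)^r\big)\ge\frac{(1-r)(1-\lambda)}4H-R-(2\epsilon)^r .$$

Substitution into (5.12) gives $c_1H\le2\|x_{S^c}\|_r^r+2R+(2\epsilon)^r$. Since $2\theta/r=c_1/2$,

$$\frac{c_1}2H\le2\|x_{S^c}\|_r^r+\big(1+2|S|^{1-r}\tau^r\big)(2\epsilon)^r .$$

This implies (2.3) with $C=8/c_1$. $\square$

*Proof of Theorem 3.1.* Let $\mathcal G$ be the family of sets with the $(\rho,\tau)$-NSP. By Lemma 2.1(a), it is $(\kappa,\tau')$-separated with $\kappa=2\rho/(1-\rho)$ and $\tau'=2\tau/(1-\rho)$. Put $\beta=1/\omega$. Condition (3.1) says that $\beta^{1-r}\kappa^r<1$.

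Apply Lemma 2.3 with the value of $\theta$ in Lemma 2.4, and then apply Lemma 2.4. The factor $2/(1-\rho)$ in $\tau'$ is absorbed into $C$. If $\rho<1/3$, then $\kappa<1$, so (3.1) holds with $\omega=1$. $\square$

*Proof of Theorem 3.2.* Repeat the preceding proof with Lemma 2.1(b), taking $\kappa=2K$ and $\tau'=2\tau$. $\square$

*Proof of Theorem 3.3.* (a) Use the matrices of Section 4.1, with

$$q_n=n^{-L-2/3},\qquad\omega_0=\frac{6L+5}{6L+4}.$$

By a union bound, with probability at least $1-2n^{-2/3}-2n^{-1/3}$, the set $S=S_{q_n}$ contains no column $d_I^\pm$ and at most one column of each cluster.

For such an $S$ and a null vector $h$, let $U$ be the sum of $|u_{c,i}|$ over the pairs $(a_{c,i},a'_{c,i})$ that meet $S$. Let $U'$ be the same sum over all other pairs, and let $V=\sum_I|v_I|$. Then $\|h_S\|_1\le U$. Equation (4.2) and the triangle inequality give $U\le U'+V$. Hence

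$$\|h\|_1=(1+t)(U+U')+2V\ge2(1+t)U .$$

So $\|h_S\|_1\le\|h_{S^c}\|_1/(1+2t)=\rho\|h_{S^c}\|_1$. By the observation after Definition 2.4, all these sets have the $(\rho,\tau_n)$-NSP for a common $\tau_n$.

Now let $p_n\ge q_n^{\omega_0}=n^{-L-5/6}$. Independently for each cluster $c$, the set $S_{p_n}$ contains some $a_{c,i}$ with probability at least $1-\exp(-n^{-5/6})$. With probability tending to $1$, this happens in at least $2L$ clusters.

Given a sign vector $x$ on $S_{p_n}$, we can then choose columns $a_{c,i_c}$, $c\in I$, in $L$ distinct clusters on which $x$ has the same sign. By symmetry, take this sign to be $+1$. Let $h$ be the null vector with $u_{c,i_c}=-1$ for $c\in I$, with $v_I=L$, and with all other parameters zero.

Adding $h$ to $x$ cancels $L$ unit entries. It changes $L$ other entries by $t$ and two entries by $L$. Also $\|h\|_1\le4L$. By (4.1), for every $\alpha\in[0,1]$,

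$$P_\alpha(x+h)-P_\alpha(x)\le-L+Lt^r+2L^r+(4L)^r<0 .$$

(b) Use the matrices of Section 4.2. Let $\mathcal G$ consist of the sets that contain at most $n/4$ of the columns $d_l$ in each block. For fixed $q\le1/5$, the Chernoff bound shows that $\mathbb P(S_q\in\mathcal G)\to1$.

The vector (4.3) has $\ell_1$ norm $12$. It has mass at least $2$ outside the union of any two members of $\mathcal G$. Summing over the blocks shows that (2.4) holds on the kernel with $\kappa=12$. It therefore holds everywhere for some $\tau$, and Lemma 2.1(c) supplies the decoder.

For fixed $p>0$, the set $S_p$ contains all of $e_1,\dots,e_8$ in some block with probability $1-(1-p^8)^n\to1$. The indicator vector of these eight columns has $\ell_1$ norm $8$. By (4.3), a vector of $\ell_1$ norm $4$ has the same measurements. So basis pursuit fails. $\square$

*Proof of Corollary 3.1.* We verify the $\ell_1$ hypothesis by the standard symmetrization and contraction method, which is also applied to random supports in [18].

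Put $q=s/N\le1/10$, and let $\delta_i$ be the indicator of $i\in S$. Let $g_i$ be the $i$-th row of $A^\top A-I$, so that $\|g_i\|_\infty\le\mu$. Define

$$W=\sup_{\|h\|_1\le1}\sum_i(\delta_i-q)|\langle g_i,h\rangle|,\qquad\vartheta=30\log N .$$

By (3.2) and $s\ge\log N$, we have $2\vartheta\mu\le1$ and $4s\vartheta^2\mu^2\le\log N$.

Let $\varepsilon_i$ be independent random signs. The contraction principle [10, (4.20)] states that

$$\mathbb E\,G\Big(\sup_{t\in\mathcal T}\sum_i\varepsilon_i|t_i|\Big)\le\mathbb E\,G\Big(\sup_{t\in\mathcal T}\sum_i\varepsilon_it_i\Big)$$

for every bounded $\mathcal T\subset\mathbb R^N$ and every convex increasing $G$. Combine it with symmetrization and with $\cosh a-1\le a^2$ for $|a|\le1$. This gives

$$\mathbb E\,e^{\vartheta W}\le\mathbb E\exp\Big(2\vartheta\Big\|\sum_i\varepsilon_i\delta_ig_i\Big\|_\infty\Big)\le2N\exp(4s\vartheta^2\mu^2)\le2N^2 .$$

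Thus $\mathbb P(W>1/10)\le2/N$. The Chernoff bound also gives $\mathbb P(|S|>3s)\le e^{-s}\le1/N$.

For every $h$ we have $h_i=(A^\top Ah)_i-\langle g_i,h\rangle$, and hence $\sum_i|\langle g_i,h\rangle|\le\|h\|_1+N\|Ah\|_*$. Outside the two exceptional events, therefore,

$$\|h_S\|_1\le(q+W)\|h\|_1+(|S|+s)\|Ah\|_*\le\frac15\|h\|_1+4s\|Ah\|_* .$$

This is the $(1/4,5s)$-NSP, and it holds with probability at least $1-3/N$.

Apply Theorem 3.1 with $\rho=1/4$ and $\omega=1$, and take $c_r=\min(q_0,1/10)$. With probability at least $1-7/N$, both (2.3) and $|S|\le3s$ hold. In that event $1+|S|^{1-r}(5s)^r\le6s$, which finishes the proof. $\square$

## 6. Conclusion

For every matrix with unit columns, and for random supports of sufficiently small density, stable recovery passes from basis pursuit to weighted $\ell_r-\ell_1$ minimization with no loss of sparsity when the null space constant is below $1/3$. No larger constant has this property. Up to a power of the density, the non-convex model also matches every $\ell_1$-stable decoder, which basis pursuit does not.

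Three questions remain open:

- Does the exponent $\omega=1$ suffice at $\rho=1/3$?
- What is the best exponent for $\rho>1/3$?
- Can $q_0$ be chosen independently of $r$? The logarithmic term in (2.5) prevents the present proof from giving this, and from covering $\ell_0$ and other bounded penalties.
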